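# The Price of Rate Compatibility in High-Rate Sphere-Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-compatible sphere-packing (RCSP) analysis postulates one codebook whose prefixes are good sphere packings at several blocklengths. This paper determines how dense such packings can be, for disjoint spheres at high rate. Each density is measured against the optimal packing density in its dimension. Although these optima are unknown, we find the exact region of achievable ratios as the number of messages grows. It is given by an optimal stopping problem for a chi-square process.

Let $N$ be the final blocklength and $I$ the smallest increment. The best ratio attainable at all transmissions is $(1+o(1))\theta^*$, for an explicit $\theta^*$, once the rate is at least $30(N/I)\ln N$ nats per symbol. The upper bound needs only rate $3\ln N$. For $m\to\infty$ transmissions of equal length, $\ln(1/\theta^*)$ is asymptotic to $\frac m2\ln(N/m^3)$ when $m\ll N^{1/3}$ and to $(3\pi^2N/4)^{1/3}$ when $m\gg N^{1/3}$, and we identify the crossover function. At these rates and for large $N$, Minkowski's density is achievable at up to five equal transmissions. Achieving it at an unbounded number would improve Minkowski's bound by a superpolynomial factor.

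## I. Introduction

### A. Previous Work

RCSP analysis [1], [2], [3] predicts the performance of incremental redundancy on the AWGN channel from a geometric postulate. After each transmission, the decoding spheres of the $M$ messages are taken to fill a prescribed fraction of the sphere of received words. Chen, Divsalar and Wesel [2] use two versions. The optimistic version takes the fraction to be one. The pessimistic version, which is the hypothesis of [2, Theorem 6], takes it to be Minkowski's density $c2^{-n}$ at each blocklength $n$. The existence of such a codebook is assumed there.

At a single blocklength the pessimistic density is well below what is known. The optimal packing density $\Delta_n$ of $\mathbb R^n$ is at least $cn^22^{-n}$ by a theorem of Klartag [4], and Gargava, Gröbner and Simkin [5] gain a further factor $\log\log n$. These results do not address whether a good packing can be a prefix of another good packing.

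Existing results on compatibility show that little is lost on a coarser scale. Huang et al. [6] obtain rate-compatible codes in the Hamming metric that meet the asymptotic Gilbert–Varshamov bound at each level. Erez, Trott and Wornell [7] construct rateless Gaussian codes that approach capacity. The closest geometric result we know is due to He [8]. In dimensions that are powers of two, he constructs point sets in a cube whose coordinate projections all have separation of the optimal order in $M$. Power constraints on several segments of a codeword appear in [9] and [10]. None of these works determines the packing densities that one codebook can attain simultaneously.

### B. Main Contribution

This paper determines those densities at high rate, in terms of the numbers $\Delta_n$. Theorem 2 gives a converse and a construction, both non-asymptotic, that meet as $M\to\infty$. The construction shows that the local structures of optimal packings in different dimensions never conflict. The only obstruction is that the uniform distribution on one outer sphere does not project to the uniform distribution on another.

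Theorems 4 and 5 evaluate the resulting loss with sharp constants. The first treats a fixed number of transmissions of comparable lengths. The second treats a growing number of equal increments of any size. Section IV applies the results to the two postulates of [2].

Two tools are borrowed. Lemma 1 is a form of the multiplicative duality for optimal stopping [11]. The moving barrier in the proof of Theorem 5 follows the analysis of consistent displacement in branching random walks by Fang and Zeitouni [12] and by Faraud, Hu and Shi [13], which rests on Mogul'skii's small-deviation estimates [14]. A constant of the form $(3\pi^2\sigma^2/2)^{1/3}$ already appears in those works.

## II. Problem Statement

There are $m\ge2$ transmissions, of lengths $I_1,\dots,I_m$. Write
$$N_i=I_1+\dots+I_i,\qquad N=N_m,\qquad I=\min_{i\ge2}I_i .$$
At SNR $\eta$, the outer sphere of [2] at transmission $i$ has radius $\sqrt{N_i(1+\eta)}$. We divide all lengths by $\sqrt{1+\eta}$, so that it becomes the ball $B_i\subset\mathbb R^{N_i}$ of radius $\sqrt{N_i}$. Let $v_i$ be its volume and $\sigma_i$ the uniform probability measure on it. For $x\in\mathbb R^N$, let $x^{(i)}$ be the prefix of length $N_i$.

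A *rate-compatible packing* consists of codewords $x_1,\dots,x_M\in\mathbb R^N$ and radii $r_1,\dots,r_m>0$ with the following property. For every $i$, the $M$ open spheres of radius $r_i$ centered at $x_1^{(i)},\dots,x_M^{(i)}$ are disjoint and lie in $B_i$. The *density* and the *efficiency* at transmission $i$ are
$$\phi_i=M\left(\frac{r_i}{\sqrt{N_i}}\right)^{N_i},\qquad \theta_i=\frac{\phi_i}{\Delta_{N_i}}. \tag{1}$$
A codebook designed for one blocklength can have efficiency tending to one as $M\to\infty$. We ask which vectors $\theta=(\theta_1,\dots,\theta_m)$ can be attained by a single codebook.

We let $M$ grow with the schedule because the opposite order of limits is degenerate. A ball containing three disjoint spheres of radius $r$ has radius at least $(1+2/\sqrt3)r>2r$. For fixed $M\ge3$, the density is therefore $o(2^{-n})$ as the blocklength $n$ grows.

Throughout, the *rate* is $N^{-1}\ln M$. We use Minkowski's bound $\Delta_n\ge2^{-n}$, and the fact that $\Delta_n$ is the supremum of the densities of periodic packings [15, Appendix A].

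## III. Main Results

### A. The Region of Efficiencies

Let $z_1,z_2,\dots$ be i.i.d. $\mathcal N(0,1)$, and let $\mathcal F_i$ be generated by $z_1,\dots,z_{N_i}$. Define
$$X_i=\frac12\Big(N_i-\sum_{j\le N_i}z_j^2\Big),\qquad Y_i=\kappa_{N_i}e^{-X_i}\mathbf 1\{X_i\ge0\}, \tag{2}$$
where $\kappa_n=\Gamma(n/2+1)(2e/n)^{n/2}$. Then $Y_i$ is the density of $\sigma_i$ with respect to the Gaussian measure. Stirling's formula gives $\kappa_n\sim\sqrt{\pi n}$ and $1\le\kappa_n\le2\sqrt{\pi n}$.

For $\theta\in(0,\infty)^m$, put
$$\Lambda(\theta)=\min_\tau\mathbb E\left[\frac{Y_\tau}{\theta_\tau}\right],\qquad \theta^*=\Lambda(1,\dots,1), \tag{3}$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,m\}$. For a measure $\mu$ on $\mathbb R^N$, let $\mu_i$ be its marginal on the first $N_i$ coordinates. Proofs not given in the text are in the Appendix.

**Lemma 1.** *There is a probability measure $\mu$ on $\mathbb R^N$ with $\theta_i\mu_i\le\sigma_i$ for all $i$ if and only if $\Lambda(\theta)\ge1$. Moreover $\Lambda(\theta)=\mathbb EV_1$, where*
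$$V_m=\frac{Y_m}{\theta_m},\qquad V_i=\min\left\{\frac{Y_i}{\theta_i},\ \mathbb E[V_{i+1}\mid\mathcal F_i]\right\}. \tag{4}$$

Each $V_i$ is a function of $X_i$ alone, so evaluating $\Lambda$ takes $m$ one-dimensional convolutions. The next theorem shows that the condition $\Lambda(\theta)\ge1$ also governs packings.

**Theorem 2.**

*(a) Let $a=N^{1/4}M^{-1/(2N)}$. The efficiencies of every rate-compatible packing with $M$ messages satisfy*
$$\Lambda(\theta)\ge(1+a)^{-2N}. \tag{5}$$

*(b) Suppose that $\Lambda(\theta)\ge1$, that $0<\epsilon<1$, and that*
$$M^{I/N}\ge\frac{(4N/\epsilon)^{7N}}{\min_i\theta_i}. \tag{6}$$
*Then some rate-compatible packing with $M$ messages has efficiency at least $(1-\epsilon)\theta_i$ at every transmission $i$.*

Thus, for any fixed schedule, the positive efficiency vectors attainable as $M\to\infty$ are exactly those with $\Lambda(\theta)\ge1$. Let $\theta^*(M)$ be the supremum of $\min_i\theta_i$ over rate-compatible packings with $M$ messages.

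**Corollary 3.** *If the rate is at least $3\ln N$, then $\theta^*(M)\le e^{2N^{-1/4}}\theta^*$. If the rate is at least $30(N/I)\ln N$, then also $\theta^*(M)\ge(1-1/N)\theta^*$.*

At fixed radii the density is proportional to $M$. We therefore call $\ln(1/\theta^*)$ the *price* of rate compatibility, measured in nats of message.

### B. The Price: Few Transmissions

For two transmissions, (4) gives
$$\theta^*=\mathbb E\min\{Y_1,\mathbb E[Y_2\mid\mathcal F_1]\}.$$
This is one minus the total variation distance between $\sigma_1$ and the projection of $\sigma_2$. For example, $(N_1,N_2)=(1,2)$ gives
$$\theta^*=\int_{-1}^1\frac{\sqrt{2-x^2}}{\pi}\,dx=\frac12+\frac1\pi .$$
In high dimensions, each further transmission multiplies $\theta^*$ by a factor of order $(\ln N)/\sqrt N$.

**Theorem 4.** *Fix $m$, and let $N\to\infty$ with each ratio $I_i/N$ tending to a positive limit. Then*
$$\theta^*\sim(m-1)!\left(\frac{\ln N}{2\sqrt\pi}\right)^{m-1}\sqrt{\frac{N}{I_1I_2\cdots I_m}}. \tag{7}$$

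### C. The Price: Numerous Transmissions

Let $e^{-\gamma(y)}$ be the largest eigenvalue of the operator on $L^2[0,y]$ with kernel $\pi^{-1/2}e^{-(s-t)^2}$. The function $\gamma$ is positive, continuous and nonincreasing. Bounding the kernel by its extreme values shows that $\gamma(y)\sim\ln(1/y)$ as $y\to0$. As $y\to\infty$, we have $\gamma(y)\sim\pi^2/(4y^2)$; see [16] or the remark after Lemma 8.

Define $F$ on $(0,\infty)$ by
$$\int_0^{F(\xi)}\frac{dy}{\gamma(y)}=\xi. \tag{8}$$
The asymptotics of $\gamma$ give
$$F(\xi)\sim\xi\ln\frac1\xi\quad(\xi\to0),\qquad F(\xi)\sim\left(\frac{3\pi^2\xi}{4}\right)^{1/3}\quad(\xi\to\infty). \tag{9}$$

**Theorem 5.** *Let $I_2=\dots=I_m=I$ and $I\le I_1=O(mI)$. Let $m\to\infty$, with $I$ varying arbitrarily. Then*
$$\ln\frac1{\theta^*}\sim\sqrt I\,F\!\left(\frac m{\sqrt I}\right), \tag{10}$$
*and this quantity grows faster than $\ln N$. In particular, with $T=mI$,*
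$$\ln\frac1{\theta^*}\sim\begin{cases}\dfrac m2\ln\dfrac T{m^3}&\text{if }m^3/T\to0,\\[2mm] \left(\dfrac{3\pi^2T}4\right)^{1/3}&\text{if }m^3/T\to\infty.\end{cases} \tag{11}$$

The price therefore saturates. Once the number of transmissions is well above $T^{1/3}$, refining the schedule down to single symbols costs nothing more to leading order.

The cube root comes from a balance between two losses. Almost all of the volume of $B_i$ lies near its surface, so prefixes whose energy falls short of $N_i$ by $2w$ have access to only about a fraction $e^{-w}$ of it. On the other hand, keeping the shortfall between $0$ and $2w$ for $T$ symbols costs a volume factor of about $e^{-\pi^2T/(4w^2)}$.

## IV. Application to RCSP

### A. The Pessimistic Postulate

At high rate, the strength of the Minkowski postulate depends on the number of transmissions.

**Corollary 6.**

*(a) In the setting of Theorem 4, let $m\le5$ and let the rate be at least $30(N/I)\ln N$. Then there are rate-compatible packings with $\min_i2^{N_i}\phi_i\to\infty$.*

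*(b) For any schedule, if a rate-compatible packing of rate at least $3\ln N$ has $\phi_i\ge2^{-N_i}$ for all $i$, then*
$$\max_i\,2^{N_i}\Delta_{N_i}\ge\frac{e^{-2N^{-1/4}}}{\theta^*}. \tag{12}$$

*Proof.* For (a), combine Corollary 3, Theorem 4 and the bound $\Delta_n\ge cn^22^{-n}$ of [4]. This gives $2^{N_i}\phi_i\ge c'N^{(5-m)/2}(\ln N)^{m-1}$. For (b), note that $\theta_i\ge1/(2^{N_i}\Delta_{N_i})$ and apply Corollary 3. ∎

With six equal transmissions, the right side of (12) has order $N^{5/2}/(\ln N)^5$, which already exceeds the bounds of [4] and [5]. In the setting of Theorem 5 it is superpolynomial in $N$. With $N_i=i$ it is $\exp\{(3\pi^2N/4)^{1/3}(1+o(1))\}$. So for numerous transmissions at these rates, the pessimistic postulate would imply a superpolynomial improvement of Minkowski's bound in infinitely many dimensions.

### B. The Optimistic Postulate

The optimistic radii are $r_i^2=N_iM^{-2/N_i}$, and spheres of these radii are allowed to overlap in [2]. The bounded-distance decoder of [2] outputs a message only on the part of its sphere that no other sphere covers. Call this part *exclusive*. The converse extends to this setting.

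**Corollary 7.** *Take any $M\ge N^{3N}$ codewords whose prefixes lie in the balls $B_i$, with the optimistic radii. Suppose that for a fraction $\alpha$ of the messages, at every transmission, the exclusive part has at least a fraction $\beta$ of the volume of the sphere. Then*
$$\alpha\beta\le e^{2N^{-1/4}}\theta^*.$$

## V. Conclusions

At high rate, the densities of a rate-compatible packing are limited by two separate factors: the optimal density in each dimension, and an optimal stopping value for the chi-square process. For a fixed number of transmissions of comparable lengths, the price is logarithmic in the blocklength. For many equal increments covering $T$ symbols, it saturates at $(3\pi^2T/4)^{1/3}$ nats.

The results require a rate that grows with $N$, and they do not settle the problem at fixed rate. We also do not know whether the factor $N/I$ in the rate required by the construction is necessary.

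## Appendix

### Proof of Lemma 1

By (4), $V_i$ is a submartingale with $V_i\le Y_i/\theta_i$. Hence $\mathbb EV_1\le\mathbb E[Y_\tau/\theta_\tau]$ for every $\tau$. Equality holds when $\tau$ is the first $i$ with $V_i=Y_i/\theta_i$, because $V$ stopped at that time is a martingale. So $\Lambda(\theta)=\mathbb EV_1$.

Suppose that $\mu$ exists. The densities $D_i$ of $\mu_i$ with respect to the Gaussian measure form a martingale of mean one, and $D_i\le Y_i/\theta_i$. Thus $1=\mathbb ED_\tau\le\mathbb E[Y_\tau/\theta_\tau]$ for every $\tau$.

Conversely, suppose that $\mathbb EV_1\ge1$. With the convention $0/0=0$, set
$$D_1=\frac{V_1}{\mathbb EV_1},\qquad D_{i+1}=D_i\,\frac{V_{i+1}}{\mathbb E[V_{i+1}\mid\mathcal F_i]}.$$
Since $V_i\le\mathbb E[V_{i+1}\mid\mathcal F_i]$, induction gives $D_i\le V_i$. In particular, the denominator is positive wherever $D_i>0$. So $D_i$ is a nonnegative martingale of mean one with $D_i\le Y_i/\theta_i$. Take $\mu$ to have density $D_m$. ∎

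### Proof of Theorem 2(a)

Since $\phi_i\le1$, every radius satisfies $r_i\le\sqrt N M^{-1/N}=a^2$. Fix $i$ and write $n=N_i$. The spheres whose centers lie in a given cube of side $2a$ are contained in a cube of side $2a(1+a)$. The larger cube tiles $\mathbb R^n$, so these spheres fill at most a fraction $\Delta_n$ of it. Each has volume $\theta_i\Delta_nv_i/M$. Hence the number of centers in any cube of side $2a$ is at most
$$\frac{M(2a)^n(1+a)^n}{\theta_iv_i}. \tag{13}$$

Let $x$ be a uniformly chosen codeword, and let $u$ be independent and uniform on $[-a,a]^N$. By (13), the density of $x^{(i)}+u^{(i)}$ is at most $(1+a)^n/(\theta_iv_i)$. The norm of this vector is at most $(1+a)\sqrt n$.

The law $\mu$ of $(x+u)/(1+a)$ therefore satisfies $(1+a)^{-2N}\theta_i\mu_i\le\sigma_i$ for every $i$. Lemma 1 and the identity $\Lambda(c\theta)=\Lambda(\theta)/c$ give (5). ∎

### Proof of Theorem 2(b)

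We build a nearly optimal packing in each dimension separately, and then link their centers into codewords.

Take $\mu$ from Lemma 1. Its marginal $\mu_i$ has a Lebesgue density $p_i\le1/(\theta_iv_i)$ that vanishes outside $B_i$. In particular $\theta_i\le1$. Put
$$\vartheta=\min_i\theta_i,\qquad\delta=\frac{\epsilon}{10N},\qquad\nu=\frac M{1-5m\delta},$$
and define $\rho_i$ by
$$\nu\left(\frac{\rho_i}{\sqrt{N_i}}\right)^{N_i}=(1-\delta)\Delta_{N_i}\theta_i. \tag{14}$$
The bounds $4^{-n}\le(1-\delta)\Delta_n\le1$ and condition (6) give
$$\frac14\left(\frac\vartheta\nu\right)^{1/N_i}\le\frac{\rho_i}{\sqrt{N_i}}\le\nu^{-1/N}\le\frac\delta N. \tag{15}$$

*Step 1: a random packing in each dimension.* Fix $i$ and write $n=N_i$. Choose a periodic packing of spheres of radius $\rho_i$ with density exactly $(1-\delta)\Delta_n$, by dilating the centers of a denser one. By (14), it has $\nu/(\theta_iv_i)$ centers per unit volume.

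Tile $\mathbb R^n$ by boxes of side $\ell=2n\rho_i/\delta$. The *core* of a box is the concentric cube of side $\ell-2\rho_i$. The cores cover a fraction $(1-\delta/n)^n\ge1-\delta$ of space. Averaging over translates, we may place the tiling so that the union $G_i$ of the cores has $\mu_i(G_i)\ge1-\delta$.

Independently for each box, translate the periodic packing by a vector uniform on a fundamental domain, and take the centers that fall in the core. Retain each such center $y$ independently with probability $\theta_iv_ip_i(y)\le1$. Let $P_i\subset B_i$ be the set of all retained centers. The spheres of radius $\rho_i$ about them are disjoint, because each lies inside its own box.

A sphere of radius $\rho_i$ contains a cube of side $2\rho_i/\sqrt n$. So each box holds at most $K=(N^{3/2}/\delta)^N$ centers. For a Borel set $A$, the count $|P_i\cap A|$ is thus a sum of independent variables with values in $[0,K]$, and
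$$\mathbb E|P_i\cap A|=\nu\mu_i(A\cap G_i),\qquad\operatorname{Var}|P_i\cap A|\le K\nu\mu_i(A).$$
By the Cauchy–Schwarz inequality, any family of $Q$ disjoint Borel sets satisfies
$$\sum_A\mathbb E\,\big|\,|P_i\cap A|-\nu\mu_i(A)\big|\le\delta\nu+\sqrt{KQ\nu}. \tag{16}$$

*Step 2: linking consecutive dimensions.* For $j<m$, cover $B_j$ by disjoint cubic *cells* of side
$$s_j=\frac\delta{4N^2}\left(\frac\vartheta\nu\right)^{1/N_{j+1}}.$$
By (15), their diameter satisfies
$$\sqrt{N_j}\,s_j\le\frac{\delta\rho_i}{N^2}\qquad\text{for every }i>j. \tag{17}$$
Since $N_j/N_{j+1}\le1-I/N$, the number of cells needed is
$$Q\le\left(\frac{3\sqrt N}{s_j}\right)^{N_j}\le\left(\frac{12N^{5/2}}\delta\right)^N\frac{\nu^{1-I/N}}\vartheta .$$
We have $12N^4/\delta^3\le(4N/\epsilon)^7$. Condition (6) therefore implies $KQ\le\delta^N\nu\le\delta^2\nu$, and the right side of (16) is at most $2\delta\nu$.

For each cell $A$, pair as many points of $P_j\cap A$ as possible with distinct points of $P_{j+1}\cap(A\times\mathbb R^{I_{j+1}})$. Note that $\mu_{j+1}(A\times\mathbb R^{I_{j+1}})=\mu_j(A)$. Applying (16) in both dimensions shows that the expected number of points of $P_j$ without a partner in $P_{j+1}$ is at most $4\delta\nu$.

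Starting from each point of $P_1$, follow partners for as long as possible. The resulting chains are disjoint. The expected number that reach $P_m$ is at least
$$(1-\delta)\nu-4(m-1)\delta\nu\ge M.$$
Fix an outcome with at least $M$ complete chains, and keep $M$ of them.

*Step 3: the codewords.* Given a chain $(y_1,\dots,y_m)$, let the $i$th transmission of its codeword $x$ be the last $I_i$ coordinates of $y_i$. Then $x^{(1)}=y_1$. Since $y_j$ and the prefix of $y_{j+1}$ share a cell,
$$\|x^{(j+1)}-y_{j+1}\|\le\|x^{(j)}-y_j\|+\sqrt{N_j}\,s_j .$$
By (17), $\|x^{(i)}-y_i\|\le\delta\rho_i/N$ for every $i$.

The sphere of radius $(1-\delta/N)\rho_i$ about $x^{(i)}$ thus lies inside the sphere of radius $\rho_i$ about $y_i$. So these spheres are disjoint, and by (15) they lie in $(1+\delta/N)B_i$. Multiplying all codewords and radii by $1-\delta/N$ gives a rate-compatible packing. By (14), its efficiency at transmission $i$ is
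$$\frac M\nu\Big(1-\frac\delta N\Big)^{2N_i}(1-\delta)\theta_i\ge\big(1-(5m+3)\delta\big)\theta_i\ge(1-\epsilon)\theta_i .\qquad∎$$

### Proof of Corollaries 3 and 7

If $M\ge N^{3N}$, then $a\le N^{-5/4}$ and $(1+a)^{2N}\le e^{2N^{-1/4}}$. Since $\Lambda(\theta)\le\theta^*/\min_i\theta_i$, the upper bound in Corollary 3 follows from (5).

For the lower bound, apply Lemma 1 to the uniform measure on $[-1,1]^N$. Because $v_i\le(2\pi e)^{N_i/2}$, this gives $\theta^*\ge(2/\sqrt{2\pi e})^N\ge e^{-N}$. A rate of $30(N/I)\ln N$ then implies (6) with $\epsilon=1/N$ and all $\theta_i=\theta^*$.

For Corollary 7, keep only the $\alpha M$ specified messages. Their exclusive parts are disjoint, and each has volume at least $\beta v_i/M$. So (13) holds with $\beta$ in place of $\theta_i$. Choosing $x$ uniformly among these messages, the proof of Theorem 2(a) produces a measure $\mu$ with $(1+a)^{-2N}\alpha\beta\,\mu_i\le\sigma_i$ for all $i$. Lemma 1 gives the claim. ∎

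### Proof of Theorem 4

Let $q_i$ be the density of $(I_i-\chi^2_{I_i})/2$, which has mean zero and variance $I_i/2$. The local limit theorem gives $\sup q_i\sim(\pi I_i)^{-1/2}$. It also gives $q_i(w)\sim(\pi I_i)^{-1/2}$ uniformly for $|w|\le\ln^2N$.

Take $\theta=(1,\dots,1)$ in (4), and regard $V_i$ as a function of $w=X_i$. It vanishes for $w<0$. For $w\ge0$,
$$V_m(w)=\kappa_Ne^{-w},\qquad V_i(w)=\min\{\kappa_{N_i}e^{-w},H_i(w)\},$$
where
$$H_i(w)=\int_0^\infty V_{i+1}(w')\,q_{i+1}(w'-w)\,dw'.$$
Also $\theta^*=H_0(0)$.

Put $c_i=(\pi I_{i+1})^{-1/2}\int_0^\infty V_{i+1}$. The integral of any $V_j$ over $w>\ln^2N$ is smaller than every power of $N$. Hence, whenever $c_i$ is bounded below by a fixed power of $N$,
$$H_i(w)\sim c_i\quad\text{uniformly for }0\le w\le\ln^2N. \tag{18}$$

We show by downward induction that $c_i=N^{-(m-1-i)/2+o(1)}$. The base case is $c_{m-1}\sim\sqrt{N/I_m}$. If the claim holds for some $i\ge1$, then (18) gives
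$$\int_0^\infty V_i\sim\int_0^\infty\min\{\kappa_{N_i}e^{-w},c_i\}\,dw=c_i\Big(1+\ln\frac{\kappa_{N_i}}{c_i}\Big)\sim c_i\,\frac{m-i}2\ln N .$$
Therefore
$$c_{i-1}\sim c_i\,\frac{(m-i)\ln N}{2\sqrt{\pi I_i}},$$
which completes the induction. Multiplying these relations and using $\theta^*\sim c_0$ gives (7). ∎

### Proof of Theorem 5

Put $\xi=m/\sqrt I$ and $h=\sqrt I\,F(\xi)$. We first check that
$$\ln N=o(h). \tag{19}$$
If $\xi\ge1$, then (9) gives $h\ge c(mI)^{1/3}$. If $\xi\le1$, it gives $h\ge cm(1+\ln(1/\xi))$, while $\ln(mI)=3\ln m+2\ln(1/\xi)$. Since $N=O(mI)$, (19) holds in both cases.

By passing to subsequences, we may assume that $\xi\to\xi_0\in[0,\infty]$. Define
$$\psi(y)=\begin{cases}1&\text{if }\xi_0=0,\\ \xi_0\,\gamma\big(yF(\xi_0)\big)/F(\xi_0)&\text{if }0<\xi_0<\infty,\\ 1/(3y^2)&\text{if }\xi_0=\infty.\end{cases}$$
In each case $\psi$ is positive, continuous and nonincreasing, and $\int_0^1dy/\psi(y)=1$.

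Fix $\epsilon\in(0,1)$ and let $J=[\epsilon h/4,\epsilon h/2]$. Under $\Pr_w$, let $S_j$ be a random walk that starts at $w$ and has steps distributed as $(I-\chi_I^2)/2$. These are also the steps of $X_1,X_2,\dots$.

**Lemma 8.** *There are positive integers $L=o(m)$ and $i_0=o(m)$ such that, for all large $m$ and all $y\in[\epsilon,2]$,*
$$\sup_{w\in[0,yh]}\Pr\nolimits_w\big(S_1,\dots,S_L\in[0,yh]\big)\le e^{-(1-\epsilon)\psi(y)hL/m}, \tag{20}$$
$$\inf_{w\in J}\Pr\nolimits_w\big(S_1,\dots,S_L\in[0,yh],\ S_L\in J\big)\ge e^{-(1+\epsilon)\psi(y)hL/m}, \tag{21}$$
$$\Pr\big(X_1,\dots,X_{i_0}\in[0,\epsilon h],\ X_{i_0}\in J\big)\ge e^{-C\epsilon h}, \tag{22}$$
*where $C$ is an absolute constant.*

*Proof. Case $\xi_0=0$.* Take $L=1$. Here $I\to\infty$ and $h/\sqrt I=F(\xi)\to0$. By the local limit theorem, the probabilities in (20) and (21) lie between two positive constant multiples of $F(\xi)$, with constants depending on $\epsilon$. By (9),
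$$\ln\frac1{F(\xi)}\sim\frac{F(\xi)}\xi=\frac hm\to\infty .$$
This proves (20) and (21).

*Case $0<\xi_0<\infty$.* Again $I\to\infty$. For fixed $L$, the first $L$ steps divided by $\sqrt I$ converge in total variation to i.i.d. $\mathcal N(0,1/2)$ variables.

Consider the Gaussian walk in the interval $[0,yF(\xi)]$. Its kernel is bounded above and below there by positive constants, so its positive principal eigenfunction has a bounded ratio of maximum to minimum. The probability of staying for $L$ steps is therefore within constant factors of $e^{-L\gamma(yF(\xi))}$. Requiring the last position to lie in $J/\sqrt I$ costs one more constant factor. These constants depend only on $\epsilon$ and $\xi_0$.

Both $\gamma(yF(\xi))$ and $\psi(y)h/m$ converge uniformly to $\gamma(yF(\xi_0))$, which is bounded away from zero. A large constant $L$ thus gives (20) and (21).

In both of these cases take $i_0=1$. Since $h=O(\sqrt{I_1})$ and $I_1\to\infty$, the local limit theorem gives $\Pr(X_1\in J)\ge c/\sqrt N$. Now (19) gives (22).

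*Case $\xi_0=\infty$.* Take $L=\lceil Ah^2/I\rceil$, where $A$ is a large constant. Then $L\to\infty$, and $L=o(m)$ by (9). The steps divided by $\sqrt I$ have bounded fourth moments. By the invariance principle, the first $L$ steps of $S/h$ converge to Brownian motion on $[0,A]$ with variance $1/2$ per unit time. The minimum, maximum and endpoint of the limit have continuous distributions, so the probabilities in (20) and (21) converge uniformly in $w/h$ and $y$.

The sine expansion for Brownian motion killed outside $[0,y]$ bounds the first limit above by $C_\epsilon e^{-\pi^2A/(4y^2)}$. For large $A$, it bounds the second below by $c_\epsilon e^{-\pi^2A/(4y^2)}$. Since $h^3/(mI)\to3\pi^2/4$, we have
$$\psi(y)\frac{hL}m\to\frac{\pi^2A}{4y^2}.$$
Choosing $A$ large gives (20) and (21).

For (22), require that $X_1\in[0,1/4]$, which has probability at least $c/\sqrt N$. Then require each of the next $\lceil\epsilon h/\sqrt I\rceil=o(m)$ steps to lie in $[\sqrt I/4,\sqrt I/3]$. Each step does so with probability bounded below by an absolute constant. Since $h/\sqrt I\to\infty$, the walk increases and ends in $J$. Together with (19), this gives (22). ∎

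*Remark.* The Brownian estimate also yields the asymptotics of $\gamma$ used in (9). For the Gaussian walk in $[0,b]$, the number $e^{-L\gamma(b)}$ is at most the largest probability of staying for $L$ steps. It is at least the smallest probability of staying and returning to $[b/4,b/2]$ from a point of that interval. Take $L=\lceil Ab^2\rceil$, let $b\to\infty$, and then let $A\to\infty$. This gives $b^2\gamma(b)\to\pi^2/4$.

*The barrier.* Define $f:[0,1]\to[0,1]$ by $\int_0^{f(s)}dy/\psi(y)=1-s$. Then $f$ decreases continuously from $1$ to $0$, and $f'=-\psi(f)$ on $[0,1)$. Put $g=f+\epsilon$ and $\Psi(s)=\int_0^s\psi(g(t))\,dt$. Then
$$1-\omega(\epsilon)\le f(s)+\Psi(s)\le1, \tag{23}$$
where $\omega(\epsilon)=\int_0^1(\psi(f)-\psi(g))$. By monotone convergence, $\omega(\epsilon)\to0$ as $\epsilon\to0$.

We group the steps of $X$ into consecutive blocks of length $L$. To a block starting at time $k$ we apply Lemma 8 with $y=g(k/m)$. The function $\psi\circ g$ is continuous on $[0,1]$, and $L,i_0=o(m)$. So the sum of $\psi(g(k/m))L/m$ over the blocks up to time $i$ is $\Psi(i/m)+o(1)$, uniformly in $i$. This holds whether the blocks start at time $1$ or at time $i_0$, and whether or not the block containing $i$ is counted.

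*Upper bound on $\theta^*$.* Let $\tau$ be the first $i$ with $X_i\notin[0,hf(i/m)]$. Since $f(1)=0$, we have $\tau\le m$ almost surely. On $\{\tau=i\}$,
$$Y_i\le2\sqrt{\pi N}\,e^{-hf(i/m)}.$$
Start the blocks at time $1$. If $\tau\ge i$, the walk stays in its strip $[0,hg(k/m)]$ throughout every block that ends before $i$. The Markov property and (20) give
$$\Pr(\tau\ge i)\le\exp\{-(1-\epsilon)h\Psi(i/m)+o(h)\}.$$
Summing over $i$ and using (19) and (23), we obtain
$$\theta^*\le\mathbb EY_\tau\le\exp\{-(1-\epsilon)(1-\omega(\epsilon))h+o(h)\}. \tag{24}$$

*Lower bound on $\theta^*$.* We construct a measure $\mu$ in stages. Draw the first $N_{i_0}$ coordinates from the Gaussian law conditioned on the event in (22). Start the blocks at time $i_0$. Given the past, draw the coordinates of each block from the Gaussian law conditioned on the event in (21). If the last block runs beyond time $m$, discard the extra coordinates.

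Let $D_i$ be the density of $\mu_i$ with respect to the Gaussian measure. Each stage begun by time $i$ multiplies this density by at most the reciprocal of the probability of its conditioning event. Hence
$$D_i\le\exp\{C\epsilon h+(1+\epsilon)h\Psi(i/m)+o(h)\}.$$
By the uniform continuity of $f$, the density $D_i$ vanishes unless
$$0\le X_i\le h\big(f(i/m)+\epsilon+o(1)\big).$$
Combining these two facts with (23) and $\kappa_n\ge1$ gives, uniformly in $i$,
$$D_i\le Y_i\exp\{(1+(C+2)\epsilon)h+o(h)\}.$$
Lemma 1 now yields
$$\theta^*\ge\exp\{-(1+(C+2)\epsilon)h-o(h)\}. \tag{25}$$

Letting $\epsilon\to0$ in (24) and (25) proves (10). The remaining assertions follow from (19) and (9), since $\xi^2=m^3/T$. ∎
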